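# Maximal Instances of Two Patterns Represent All Recursively Enumerable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterns are strings of constants and variables, ordered by substitution of non-null strings for variables. Mukouchi introduced the maximal instances of a set of patterns in 1991 and left their computability open. In this paper we show that, over any alphabet containing two constants $a$ and $b$, the maximal instances of two patterns can encode an arbitrary recursively enumerable set $A$ of positive integers. We construct a pattern $\pi$ such that the maximal instances of $\{xx,\pi\}$ beginning with a constant are ground and correspond one-to-one to the elements of $A$. The one for $n$ begins with $a^{n+1}b$. Thus, although any single pattern can be tested for being a maximal instance, it is undecidable whether a ground one exists. For a certain fixed $\pi$, it is undecidable whether some maximal instance has a given prefix. With at least three constants, it is also undecidable whether the intersection of two pattern languages is a union of infinite pattern languages.

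## 1. Introduction

Patterns and their languages go back to Angluin [2]. A pattern $\tau$ is an instance of a pattern $\pi$ if it results from $\pi$ by replacing variables with non-null patterns. The most general among the common instances of a set of patterns are its maximal instances.

Mukouchi [13] showed that the patterns of one fixed length, with a bottom element added, form a lattice. Without the restriction on length, he found an asymmetry. The minimal generalizations of a finite set are finite in number and computable, whereas two patterns can have infinitely many maximal instances. He left the computability of the latter open.

The results known since then point in the positive direction. Two patterns without repeated variables have finitely many maximal instances, by a length bound of Sato and Mukouchi (see [15]). The existence of a common instance is decidable by Makanin's theorem [11]. Jaffar [7] gave a procedure generating the most general unifiers of a word equation. By Ciobanu, Diekert and Elder [4], the ground common instances of two patterns form an EDT0L language, and hence an indexed language.

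In this paper we show that no such description exists for the maximal instances, provided there are at least two constants. They represent all recursively enumerable sets, even when one of the two patterns is $xx$. The reason is that a word may be a common instance in many ways, and it is maximal only if none of these ways can be generalized. This supplies a universal quantifier. Moreover, whether a constant can be turned into a variable may depend on divisibility between lengths.

We know of no earlier undecidability result for maximal instances. The closest negative results concern inclusion of pattern languages [8, 5] and word equations with length constraints [6]. The former need an alphabet that is small relative to the patterns, since otherwise inclusion coincides with the instance relation [13, Theorem 4.4]. The latter take comparison of lengths as a primitive. Our patterns carry no constraints, and the same pair works over every alphabet containing $a$ and $b$.

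In Section 2, we fix the notation, note what is decidable, and give a small example whose maximal instances are governed by the primes.

In Section 3, we express a finite union of equation systems as the set of common instances of $xx$ and one pattern, in a way that preserves the ordering.

In Section 4, we show that maximality can exclude the tuples of integers that satisfy a bounded existential condition on order and divisibility.

In Section 5, we obtain multiplication and exponentiation in this way, and prove the main result, Theorem 5.4.

In Section 6, we derive the consequences for maximal instances and for intersections of pattern languages.

## 2. Preliminaries

Throughout, $\Sigma$ is a finite alphabet containing two different constants $a$ and $b$, and $X$ is a countably infinite set of variables. A *pattern* is a non-null word over $\Sigma\cup X$. It is *ground* if it contains no variable. A *substitution* $\theta$ replaces each variable by a pattern, and $\pi\theta$ is the image of $\pi$.

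**Definition 2.1.** *We write $\tau\le\pi$ if $\tau=\pi\theta$ for some $\theta$, and $\tau<\pi$ if $\tau\le\pi$ and $\pi\not\le\tau$. The language of $\pi$ is $L(\pi)=\{w\in\Sigma^+\mid w\le\pi\}$.*

**Definition 2.2.** *An instance of a set $S$ of patterns is a pattern $\tau$ with $\tau\le\pi$ for all $\pi\in S$. It is a maximal instance (mi for short) if no instance $\tau'$ of $S$ satisfies $\tau<\tau'$. We write $\mathrm{mi}\,S$ for the set of mi's, with variables named $x_1,x_2,\dots$ in order of first occurrence.*

We order tuples of patterns in the same way, applying one substitution to all components. The *head* of a tuple is its first component. We shall use the following observation:

$(\ast)$ If $\xi\le\eta$, the head of $\xi$ begins with a constant, and the head of $\eta$ begins with a variable, then $\xi<\eta$.

A non-null word is *primitive* if it is not a proper power. Two non-null words commute iff they are powers of the same primitive word [10]. In particular, a pattern commutes with $a$ iff it lies in $a^+$.

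The next proposition collects some immediate positive facts.

**Proposition 2.1.** *Given a finite set $S$ and a pattern $\tau$, it is decidable whether $\tau$ is an mi of $S$. It is also decidable whether $\mathrm{mi}\,S$ is empty, and if it is not, a shortest mi can be computed.*

Proof: The relation $\le$ is decidable, and $\tau\le\tau'$ implies $|\tau'|\le|\tau|$. Up to renaming there are thus finitely many $\tau'$ to inspect. For the same reason, every instance lies below an mi. Now $S$ has an instance iff its members, with their variables renamed apart, can be made equal by non-null constant strings. This is decidable by Makanin [11]. A shortest mi is then found by enumeration. ∎

**Example 2.1.** *For $S=\{xx,\ ayzzay\}$,*
$$\mathrm{mi}\,S=\{a^{2p}\mid p\text{ is an odd prime}\}\cup\{(ax_1)^{2p}\mid p\text{ is a prime}\}.$$

Indeed, $(ayzzay)\theta$ is a square iff $(ay)\theta$ and $z\theta$ commute. So the instances of $S$ are the words $a^{2N}$ with $N\ge3$, and the patterns $\rho^{2N}$ with $N\ge2$, where $\rho\neq a$ is primitive and begins with $a$. Each pattern of the second kind lies below $(ax)^{2p}$ for every prime $p$ dividing $N$. The patterns $(ax)^{2p}$ are pairwise incomparable, because $ax$ is primitive. Finally, $a^{2N}\le(ax)^{2p}$ iff $p$ is a proper divisor of $N$.

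## 3. Unions of equation systems as common instances

In this section we fix variables $v_1,\dots,v_d$, called *displayed*. All other variables are *hidden*.

**Definition 3.1.** *A clause $E$ is a finite non-empty set of equations $\beta=\alpha$ between patterns, where each left side $\beta$ contains only displayed variables. A solution of $E$ is a substitution $\theta$ with $\beta\theta=\alpha\theta$ for every equation of $E$. We put*
$$\mathrm{Sol}(E)=\{(v_1\theta,\dots,v_d\theta)\mid\theta\text{ is a solution of }E\}.$$

Solutions need not be ground. If $\xi\le\eta\in\mathrm{Sol}(E)$, then $\xi\in\mathrm{Sol}(E)$.

The next two lemmas are standard tools for expressing conjunction and disjunction by word equations; see Büchi and Senger [3] and Karhumäki, Mignosi and Plandowski [9]. Giving dummy values to the unused alternatives of a disjunction is an idea also found in Jiang et al. [8]. Here we need in addition that the resulting common instance does not depend on the hidden variables.

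Put $\langle\sigma,\tau\rangle=\sigma a\tau\,\sigma b\tau$. Further, put $\langle\tau_1\rangle=\tau_1$ and $\langle\tau_1,\dots,\tau_m\rangle=\langle\tau_1,\langle\tau_2,\dots,\tau_m\rangle\rangle$. This operation commutes with substitutions, and its value begins with $\tau_1$.

**Lemma 3.1.** *If $\langle\tau_1,\dots,\tau_m\rangle=\langle\tau'_1,\dots,\tau'_m\rangle$, then $\tau_j=\tau'_j$ for all $j$.*

Proof: It suffices to treat $m=2$. The two halves of $\langle\tau_1,\tau_2\rangle$ differ exactly at position $|\tau_1|+1$. This determines $|\tau_1|$, and hence $\tau_1$ and $\tau_2$. ∎

**Lemma 3.2.** *Let $\rho=\sigma a\sigma b$, and let $\tau_1,\dots,\tau_m$ be patterns not longer than $\sigma$. Then $\rho\rho$ occurs in $\rho\rho\,\tau_1\,\rho\rho\,\tau_2\cdots\tau_m\,\rho\rho$ only at the $m+1$ indicated places.*

Proof: Put $h=|\sigma|+1$, so that $\rho[h]=a$ and $\rho[2h]=b$. Then $h$ is not a period of $\rho$. A period $e<h$ would give $\rho[h]=\rho[h-e]=\rho[2h-e]=\rho[2h]$, which is also impossible. Hence any two different occurrences of $\rho$ begin more than $h$ positions apart.

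Every occurrence of $\rho\rho$ lies inside some factor $\rho\rho\tau_j\rho\rho$. Put $\ell=|\tau_j|$, so that $0<\ell<h$. In this factor $\rho$ occurs at the offsets $0$, $2h$, $4h+\ell$ and $6h+\ell$. Any further offset must lie strictly between $3h$ and $3h+\ell$. Among all these offsets, the only pairs with difference $2h$ are $(0,2h)$ and $(4h+\ell,6h+\ell)$. ∎

For a pattern $\kappa$ in the displayed variables and a $d$-tuple $\xi$ of patterns, $\kappa[\xi]$ denotes the result of replacing each $v_i$ by the $i$-th component of $\xi$.

**Theorem 3.3.** *Let $E_1,\dots,E_m$ be clauses, $U=\bigcup_j\mathrm{Sol}(E_j)$, and $\gamma$ a pattern in the displayed variables. We can construct a pattern $\pi$, and a pattern $\kappa$ in the displayed variables beginning with $\gamma$, such that:*

*(1) the instances of $\{xx,\pi\}$ are exactly the patterns $\kappa[\xi]$ with $\xi\in U$;*

*(2) the map $\xi\mapsto\kappa[\xi]$ is one-to-one, and $\kappa[\xi]\le\kappa[\eta]$ iff $\xi\le\eta$.*

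*Hence the mi's of $\{xx,\pi\}$ are the patterns $\kappa[\xi]$ with $\xi$ maximal in $U$. The only constants in $\pi$ and $\kappa$ are $a$, $b$ and those of $\gamma$ and the clauses.*

Proof: (I) In each clause, replace every $v_i$ on the right sides by a new hidden variable $v_i'$, and add the equations $v_i=v_i'$. Rename the hidden variables so that different clauses share none. By Lemma 3.1 we may then combine $E_j$ into one equation $\beta_j=\alpha_j$. Here $\beta_j$ contains only displayed variables and $\alpha_j$ only hidden ones.

Let $u_j$ be the word obtained from $\alpha_j$ by replacing every variable with $a$. Put
$$\alpha_*=\langle\alpha_1,\dots,\alpha_m\rangle,\qquad \tau_j=\langle u_1,\dots,u_{j-1},\beta_j,u_{j+1},\dots,u_m\rangle .$$
Then $\xi\in\mathrm{Sol}(E_j)$ iff some $\theta$ taking the values $\xi$ on the displayed variables satisfies $\alpha_*\theta=\tau_j\theta$. The 'if' part is Lemma 3.1. For the 'only if' part, give the value $a$ to the hidden variables of the other clauses.

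(II) Put $\sigma=\tau_1\cdots\tau_m$ and $\rho=\sigma a\sigma b$. With new hidden variables $p,q,p',q'$, consider the two equations
$$a\sigma a=p\,\alpha_*\,q,\qquad a\,\rho\rho\,\tau_1\,\rho\rho\cdots\tau_m\,\rho\rho\,a=p'\,\rho\rho\,\alpha_*\,\rho\rho\,q'.$$
If $\alpha_*\theta=\tau_j\theta$ for some $j$, we can choose non-null values of $p,q,p',q'$ satisfying both.

Conversely, let $\theta$ satisfy both. The first equation gives $|\alpha_*\theta|\le|\sigma\theta|$. In the second, Lemma 3.2 shows that the two copies of $(\rho\rho)\theta$ on the right stand at indicated places on the left. These places are consecutive, because $\alpha_*\theta$ is shorter than $(\rho\rho)\theta$. Hence $\alpha_*\theta=\tau_j\theta$ for some $j$.

So the two equations form a clause whose set $\mathrm{Sol}$ is $U$. Write them as $\beta'=\alpha'$ and $\beta''=\alpha''$.

(III) Put
$$\beta=\langle\gamma,v_1,\dots,v_d,\beta',\beta''\rangle,\qquad \alpha=\langle\gamma,v_1,\dots,v_d,\alpha',\alpha''\rangle,$$
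$$\pi=\langle\beta,\alpha\rangle\langle\alpha,\beta\rangle,\qquad \kappa=\langle\beta,\beta\rangle\langle\beta,\beta\rangle .$$
For every $\theta$, the patterns $\langle\beta,\alpha\rangle\theta$ and $\langle\alpha,\beta\rangle\theta$ have equal length. By Lemma 3.1, therefore, $\pi\theta$ is a square iff $\beta\theta=\alpha\theta$, that is, iff $\theta$ solves the clause of (II). In that case $\pi\theta=\kappa\theta$. This proves (1).

By Lemma 3.1, $\kappa[\xi]$ determines $\xi$. Since $\kappa[\eta]\theta=\kappa[\eta\theta]$, statement (2) follows. ∎

## 4. Arithmetic tests and maximality

From now on, numerical variables range over the positive integers unless stated otherwise. A *form* is a linear polynomial whose coefficients, including the constant term, are non-negative integers and not all zero.

**Definition 4.1.** *A test on $\mathbf n=(n_1,\dots,n_k)$ is a formula $\exists m_1\cdots\exists m_s\,\varphi$ with $s\ge0$, where $\varphi$ is a conjunction of atoms*
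$$\lambda<\mu\qquad\text{and}\qquad(\lambda+1)\mid\mu ,$$
*and $\lambda,\mu$ are forms in the $n_i$ and $m_j$. We require that, whenever the formula is true, it has witnesses $m_j\le\max_i n_i$. The test rejects $\mathbf n$ if the formula is true for $\mathbf n$.*

*A relation is checkable if it consists of the tuples rejected by none of some finite set of tests.*

Fix a finite set of tests on $\mathbf n$. Let $r$ be the largest number of divisibility atoms in any of them. Choose an integer $C\ge2$ that exceeds by at least $2$ the sum of all coefficients of $\lambda$ and $\mu$ in any one atom, and put $N=C(n_1+\dots+n_k)$. Then every atom satisfies
$$\lambda+\mu+1<N\qquad\text{whenever all } m_j\le n_1+\dots+n_k. \tag{4.1}$$

The displayed variables are $t,y_1,\dots,y_k,z_1,\dots,z_r$, in this order. The tuple $\mathbf n$ will be coded by
$$\xi_{\mathbf n}=(a,\ a^{n_1},\dots,a^{n_k},\ a^N,\dots,a^N).$$
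Put $\delta=(y_1\cdots y_k)^C$. For a form $\lambda=c_0+\sum c_in_i+\sum d_jm_j$, put
$$\hat\lambda=a^{c_0}y_1^{c_1}\cdots y_k^{c_k}h_1^{d_1}\cdots h_s^{d_s},$$
where $h_1,\dots,h_s$ are hidden. We write $\mathrm{un}(v)$ for the equation $va=av$.

**Definition 4.2.** *For a test $T$, the clause $E_T$ consists of the following equations. The hidden variables $p$ and $q$ are chosen anew for each $j$ and for each atom.*

*(a) $\mathrm{un}(y_i)$ for all $i$, and $\mathrm{un}(z_l)$ for all $l$ exceeding the number of divisibility atoms of $T$.*

*(b) $y_1\cdots y_k\,a=h_j\,p$ for $j=1,\dots,s$.*

*(c) For each atom $\lambda<\mu$: $\quad\delta=\hat\mu\,p,\quad \delta=\hat\lambda\,q\,p$.*

*(d) For the $l$-th divisibility atom $(\lambda+1)\mid\mu$: $\quad\delta=\hat\lambda\,a\,\hat\mu\,p,\quad z_l=\hat\lambda\,t\,q\,p,\quad z_l=q\,\hat\lambda\,t\,p$.*

When $t$ takes the value $a$, the equations (d) impose no divisibility. Divisibility is what allows that value to be generalized to a variable.

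**Lemma 4.1.** *(1) If a tuple in $\mathrm{Sol}(E_T)$ has head $a$, then all its components lie in $a^+$.*

*(2) $T$ rejects $\mathbf n$ iff $\xi_{\mathbf n}\le\eta$ for some $\eta\in\mathrm{Sol}(E_T)$ whose head is a single variable.*

Proof: Let $\theta$ solve $E_T$. By (a) and (b), we have $y_i\theta=a^{n_i}$ and $h_j\theta=a^{m_j}$ for some positive integers with $m_j\le\sum n_i$. Thus $\delta\theta=a^N$ and $\hat\lambda\theta=a^\lambda$ for each form $\lambda$. The equations (c) give $\lambda<\mu$. The equations (d) say that
$$p\theta=a^{N-\lambda-1-\mu},\qquad q\theta\text{ commutes with }a^\lambda(t\theta),\qquad z_l\theta=a^\lambda(t\theta)(q\theta)(p\theta). \tag{4.2}$$

(1) If $t\theta=a$, then $q\theta\in a^+$ by (4.2), and so $z_l\theta\in a^+$. The other components lie in $a^+$ by (a).

(2) The 'if' part. Let $\eta$ come from a solution $\theta$ with $t\theta=x\in X$. The word $a^\lambda x$ is primitive, so in (4.2) the pattern $q\theta$ is a power of it. Hence $x$ is the only variable in $\eta$. The substitution carrying $\eta$ to $\xi_{\mathbf n}$ maps $x$ to $a$, so it preserves the lengths of all components. Therefore the $n_i$ above are the given ones, and $|z_l\theta|=N$.

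By (4.2), $|q\theta|=\mu$. As $q\theta$ is a power of $a^\lambda x$, we get $(\lambda+1)\mid\mu$. Thus the $m_j$ satisfy all atoms of $T$.

The 'only if' part. Take witnesses $m_j\le\max_i n_i$, and put $t\theta=x$, $y_i\theta=a^{n_i}$ and $h_j\theta=a^{m_j}$. In (d), put $q\theta=(a^\lambda x)^{\mu/(\lambda+1)}$ and define $p\theta$ and $z_l\theta$ by (4.2). Give the remaining $z_l$ the value $a^N$. The remaining hidden variables take the powers of $a$ dictated by (b) and (c). All these values are non-null, by (4.1), the bound on the $m_j$ and the atoms $\lambda<\mu$. We obtain a solution whose tuple becomes $\xi_{\mathbf n}$ under $\{x:=a\}$. ∎

**Theorem 4.2.** *From tests defining a checkable relation $R$, we can construct a pattern $\pi$, with no constants other than $a$ and $b$, that has the following property. The mi's of $\{xx,\pi\}$ beginning with a constant are pairwise different words $w_{\mathbf n}\in\{a,b\}^+$, one for each $\mathbf n\in R$, and $w_{\mathbf n}$ begins with $a^{n_1+1}b$.*

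Proof: Take the clauses $E_T$ for all the tests, together with the following ones:

- $E_0$, consisting of $t=a$, all $\mathrm{un}(y_i)$ and all $\mathrm{un}(z_l)$;
- $E_1=\{t=pq\}$;
- $E_l^{>}=\{z_l=\delta p\}$ and $E_l^{<}=\{\delta=z_lp\}$, for $l=1,\dots,r$.

Let $U$ be the union of their sets $\mathrm{Sol}$. We claim that the maximal tuples of $U$ whose head begins with a constant are exactly the $\xi_{\mathbf n}$ with $\mathbf n\in R$.

(I) Let $\xi$ be maximal in $U$, with head beginning with a constant. By $(\ast)$, no $\eta\in U$ with $\xi\le\eta$ has a head beginning with a variable. We use this four times.

(i) The head of $\xi$ has length $1$. Otherwise $\xi\le(x_1x_2,x_3,x_4,\dots)\in\mathrm{Sol}(E_1)$.

(ii) The head is $a$. Suppose it is a constant $c\ne a$. No clause contains $c$. So we may replace $c$ by a new variable throughout a solution that yields $\xi$, and the result is again a solution.

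(iii) $\xi$ lies in no $\mathrm{Sol}(E_l^{>})$ or $\mathrm{Sol}(E_l^{<})$. These clauses do not contain $t$, so the head could otherwise be replaced by a new variable.

Thus $\xi$ lies in $\mathrm{Sol}(E_0)$ or in some $\mathrm{Sol}(E_T)$. By Lemma 4.1(1), all its components lie in $a^+$. By (iii), the last $r$ of them have the same length as $\delta[\xi]$. Hence $\xi=\xi_{\mathbf n}$ for some $\mathbf n$.

(iv) No test rejects $\mathbf n$, by Lemma 4.1(2). So $\mathbf n\in R$.

(II) Let $\mathbf n\in R$. Then $\xi_{\mathbf n}\in\mathrm{Sol}(E_0)\subseteq U$. Suppose $\xi_{\mathbf n}\le\eta\in U$. The tuple $\xi_{\mathbf n}$ lies in none of $\mathrm{Sol}(E_1)$, $\mathrm{Sol}(E_l^>)$ and $\mathrm{Sol}(E_l^<)$, so neither does $\eta$. Hence $\eta$ lies in $\mathrm{Sol}(E_0)$ or in some $\mathrm{Sol}(E_T)$.

The head of $\eta$ is $a$ or a single variable. In the latter case $\eta\in\mathrm{Sol}(E_T)$, and $T$ rejects $\mathbf n$ by Lemma 4.1(2), a contradiction. In the former case $\eta$ is ground, by Lemma 4.1(1) or the definition of $E_0$, and so $\eta=\xi_{\mathbf n}$. This proves the claim.

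Now apply Theorem 3.3 with $\gamma=t\,y_1\,b$, and put $w_{\mathbf n}=\kappa[\xi_{\mathbf n}]$. Since $\kappa[\xi]$ begins with the head of $\xi$, the theorem follows from the claim. ∎

## 5. Representation of recursively enumerable sets

**Definition 5.1.** *A $k$-ary relation $R$ is representable if the projection to the first $k$ coordinates maps some checkable relation one-to-one onto $R$.*

The bound on witnesses in Definition 4.1 survives adding, permuting and identifying variables. So representable relations are closed under these operations. They are closed under conjunction, by taking the union of the two sets of tests with disjoint auxiliary coordinates. They are also closed under existential quantification of variables whose values are uniquely determined by the remaining ones.

The use of least common multiples below goes back to Robinson [14]. The congruence used for exponentiation is of a kind familiar from work on Hilbert's tenth problem.

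**Lemma 5.1.** *The following relations are representable:*

*(1) $\lambda<\mu$ and $\lambda=\mu$, for any forms $\lambda,\mu$;*

*(2) $(e+1)\mid f$;*

*(3) $g=ef$;*

*(4) $f=2^e$.*

Proof: (1) For $\lambda<\mu$ use the test $\mu<\lambda+1$. For $\lambda=\mu$ use the two tests $\lambda<\mu$ and $\mu<\lambda$.

(2) Use the test $\exists m\,[\,m<e+1\ \wedge\ (e+1)\mid f+m\,]$.

(3) Put $P(e)=(e+1)(e+2)$, the least common multiple of $e+1$ and $e+2$. Then $f=P(e)$ iff both $e+1$ and $e+2$ divide $f$, and the test
$$\exists m\,[\,m<f\ \wedge\ (e+1)\mid m\ \wedge\ (e+2)\mid m\,]$$
does not reject. By (1) and (2), the graph of $P$ is representable. Now $g=ef$ iff $P(e+f)+2=P(e)+P(f)+2g$.

(4) The test $\exists m\,[(2m+1)\mid f]$ rejects exactly the numbers outside $\{1,2,4,\dots\}$. So being a power of $2$ is checkable. With auxiliary variables $c,M,M',Q,g,g'$, impose the following conditions:

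(i) $f$ is a power of $2$, $\ c+1=4f$, and $M=M'+1=c(2c+1)$;

(ii) $Q$ is a power of $2$, $\ Q=1+Mg$, and the test
$$\exists m\,[\,m+1<Q\ \wedge\ (m+1)\mid Q\ \wedge\ (M'+1)\mid m\,]$$
does not reject;

(iii) $e+3<c$ and $Q=1+c\,(cg'+e+3)$.

These conditions are representable by (1) and (3). Let $f=2^j$ with $j\ge0$, and put $d=j+2$. By (i), $c=2^d-1$ and $M=(2^d-1)(2^{d+1}-1)$. The two factors of $M$ are coprime, so $2^i\equiv1\pmod M$ iff both $d$ and $d+1$ divide $i$.

Condition (ii) says that $Q$ is the least power of $2$ greater than $1$ with $Q\equiv1\pmod M$. Hence $Q=2^{d(d+1)}=(c+1)^{d+1}$, and
$$\frac{Q-1}{c}=\sum_{i=0}^{d}(c+1)^i\equiv d+1=j+3\pmod c .$$

If $j=0$, then $c=3$ and (iii) fails. If $j\ge1$, then $j+3<c$ and the sum above exceeds $j+3$. So (iii) holds for some positive $g'$ iff $e=j$. All auxiliary values are uniquely determined. ∎

We use the following theorem of Matiyasevich.

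**Theorem 5.2** ([12])**.** *From an index of a recursively enumerable set $A$ of positive integers, one can find expressions $F(n,u_1,\dots,u_s)$ and $G(n,u_1,\dots,u_s)$ with the following properties. They are built from variables and non-negative integers by addition, multiplication and exponentiation with base $2$. The equation $F=G$ has exactly one solution $(u_1,\dots,u_s)$ in non-negative integers if $n\in A$, and none otherwise.*

**Lemma 5.3.** *Every recursively enumerable set $A$ of positive integers is representable, effectively in an index of $A$.*

Proof: For each $u_i$ and each other subexpression of $F$ and $G$, introduce a variable $g$ standing for its value plus $1$. For the subexpression $n$ impose $g=n+1$, and for an integer $c$ impose $g=c+1$. For a sum, a product or a power, with $e$ and $f$ the variables of its arguments, impose respectively
$$g+1=e+f,\qquad g+e+f=ef+2,\qquad 2g=2^e+2 .$$
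Finally, equate the variables of $F$ and $G$. By Lemma 5.1 this system is representable. By Theorem 5.2 it has exactly one solution for each $n\in A$, and none for other $n$. ∎

**Theorem 5.4.** *From an index of a recursively enumerable set $A$ of positive integers, we can construct a pattern $\pi_A$, with no constants other than $a$ and $b$, such that the following hold over every alphabet $\Sigma\supseteq\{a,b\}$.*

*(1) If $n\in A$, exactly one mi of $\{xx,\pi_A\}$ begins with $a^{n+1}b$, and it is a word over $\{a,b\}$.*

*(2) Every other mi of $\{xx,\pi_A\}$ begins with a variable.*

*In particular, the ground mi's correspond one-to-one to the elements of $A$.*

Proof: By Lemma 5.3, there is a checkable relation $R$ that the first coordinate maps one-to-one onto $A$. Apply Theorem 4.2 to $R$. The construction does not depend on $\Sigma$. ∎

Conversely, for any finite $S$, the set of $n$ such that some mi of $S$ begins with $a^{n+1}b$ is recursively enumerable, by Proposition 2.1. So the class of sets in Theorem 5.4 cannot be enlarged.

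## 6. Undecidable problems on maximal instances

We keep the standing assumption $\sharp\Sigma\ge2$.

**Corollary 6.1.** *Let the input be a pattern $\pi$, and put $S=\{xx,\pi\}$.*

*(1) Deciding whether $S$ has a ground mi is $\Sigma^0_1$-complete. So is deciding whether some mi of $S$ begins with a constant.*

*(2) Deciding whether $S$ has only finitely many ground mi's is $\Sigma^0_2$-complete.*

*(3) For every total computable function $f$, there is a $\pi$ such that $S$ has exactly one ground mi and its length exceeds $f(|\pi|)$.*

Proof: The upper bounds in (1) and (2) follow from Proposition 2.1. For hardness, Theorem 5.4 reduces non-emptiness of recursively enumerable sets to the problems in (1), and finiteness to the problem in (2).

For (3), associate with a Turing machine the set $A$ that is $\{1\}$ if the machine halts and empty otherwise. If (3) failed for $f$, we could decide halting by applying Proposition 2.1 to all ground patterns of length at most $f(|\pi_A|)$. ∎

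**Corollary 6.2.** *There is a fixed pattern $\pi$ for which it is undecidable whether a given word is a prefix of some mi of $\{xx,\pi\}$. For this $\pi$, neither $\mathrm{mi}\,\{xx,\pi\}$ nor its ground part is an indexed language.*

Proof: Take $\pi=\pi_A$ with $A$ not recursive. The first statement is immediate from Theorem 5.4. Indexed languages are effectively closed under intersection with regular languages, and their emptiness problem is decidable [1]. If either set were indexed, intersecting it with $a^{n+1}b\Sigma^*$ would decide whether $n\in A$. ∎

Both corollaries remain true, with $xx$ replaced, for two patterns of equal length. The pattern $\pi_A$ has an even length $2h$, so all its instances have length at least $2h$. We may therefore replace $xx$ by $(x_1\cdots x_h)^2$ without changing the common instances. Thus the lattice of [13, Section 3] depends on discarding the longer instances, and not only on the equal length of the given patterns.

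Finally, we turn from the ordering to the languages.

**Corollary 6.3.** *Let $\sharp\Sigma\ge3$. It is undecidable, given $\pi$, whether $L(xx)\cap L(\pi)$ is the union of some (finite or infinite) family of infinite pattern languages.*

Proof: Put $S=\{xx,\pi_A\}$ and $I=L(xx)\cap L(\pi_A)$. A pattern language is infinite iff its pattern is not ground. We show that a word $w\in I$ lies in an infinite pattern language contained in $I$ iff $w$ is not an mi of $S$. Then $I$ is such a union iff $A$ is empty.

If $w$ is not an mi, then $w<\tau$ for an instance $\tau$ of $S$. This $\tau$ is not ground, and $w\in L(\tau)\subseteq I$.

Now let $w$ be an mi, so that $w\in\{a,b\}^+$ by Theorem 5.4. Suppose $w=\tau\theta$, where $\tau$ contains a variable $y$ and $L(\tau)\subseteq I$. Take a constant $c\notin\{a,b\}$, and obtain $\theta'$ from $\theta$ by changing the first symbol $e$ of $y\theta$ into $c$. Then $\tau\theta'\in I$.

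Replace each $c$ in $\tau\theta'$ by a variable $x$, and call the result $\tau'$. Since $c$ does not occur in $\pi_A$, the pattern $\tau'$ is an instance of $S$. It is not ground, and $\tau'\{x:=e\}=w$. Hence $w<\tau'$, a contradiction. ∎

## 7. Conclusion

We have determined how far the computability of maximal instances, left open in [13], can go over alphabets with at least two constants. Maximal instances can be recognized and enumerated. But already for $xx$ and one further pattern, they can represent any recursively enumerable set, and one cannot decide whether any of them is ground. Our argument does not cover one-letter alphabets or patterns without constants. Nor does it settle whether finiteness of the whole set $\mathrm{mi}\,S$, including its non-ground members, is decidable.
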